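# ELBO Oracle Inequalities for Latent Substitutes in Finite-Memory Longitudinal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Longitudinal causal models are often fitted as variational autoencoders, and the learned latent variable then stands in for a unit's unobserved characteristics. The likelihood cannot justify this practice. A model can reproduce the law of the data exactly while its latent variable encodes noise and reports treatment effects that do not exist. We prove that the evidence lower bound (ELBO), with a Gaussian encoder and a Gaussian-mixture prior, does control these effects in two finite-memory settings. The decoder may depend on the latent variable through any measurable map and may change with time.

Suppose the population ELBO is $\Delta$ nats below the expected log-likelihood of the true law. Then the squared error of a unit's treatment effects, averaged over $T$ periods, has geometric mean at most $Ce^{2\Delta}K^2d(1+B)(\log T)^{19}/T$. Here $d$ is the latent dimension, $K$ is the number of prior components, and $B$ is the information a trajectory carries about the true hidden variable.

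In the first setting, transition densities are bounded above and below, and the hidden variable may be a confounder. There the factor 2 in the exponent is optimal. The second setting has Gaussian outcomes, unconfounded treatment with overlap, bounded derivatives in the lagged outcomes, stable true dynamics, and a truncated squared error. There we also bound the distance between the decoder variance and the true noise variance.

## 1 Introduction

People respond differently to the same treatment, and the reasons are often unrecorded. Genotype modifies the response to a drug, and frailty affects both that response and the decision to prescribe. *Longitudinal data* offer a remedy, because a fixed trait leaves traces along the whole trajectory. A common strategy is to fit a latent variable model, infer a *substitute* $Z$ for the hidden trait $U$, and read treatment effects from the decoder.

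**Assumptions on Substitutes and Existing Approaches.** The Causal Dynamic Variational Autoencoder (CDVAE) of El Bouchattaoui et al. (2025) follows this strategy. Its authors ask when $Z$ may replace $U$, and they propose two safeguards. The responses should be Markov of finite order given $Z$, and the decoder should be nearly deterministic.

The Markov condition alone is insufficient. Proposition 9 gives a model with independent responses given $Z$ that fits the data exactly. It reports an effect of $\pm\frac12$ at every period, although the treatment has no effect. A single real number can store an entire noise sequence, and the likelihood does not penalize this.

**Our Focus.** In practice one maximizes the ELBO, usually with a Gaussian encoder. We ask whether this objective rules out such models when the dependence of the decoder on $Z$ is unrestricted.

**Our Approach.** A Gaussian encoder puts its mass on latent values that all have about the same likelihood. We show that such a set of values cannot carry much posterior mass if the decoder differs from the truth in many local conditional laws. The missing mass is paid for in the ELBO.

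**Contributions.**

1. For finite-memory models with bounded positive transition densities, we bound the error of the substitute by the ELBO deficit (Theorem 3). Hidden confounding and time-varying dynamics are allowed. The bound covers contemporaneous effects and finite-memory treatment regimes (Corollary 4).
2. For the Gaussian outcome model of CDVAE, under Assumption 2, we prove the same bound for every decoder variance. We also quantify the cost of near-determinism (Theorem 5).
3. We show that bounded deficits are attainable in regular models, that the dependence on the deficit in Theorem 3 is optimal, and that the restriction on the encoder cannot be dropped (Section 5).

## 2 Related Work

**Probabilistic Modeling in Causal Inference.** Learned substitutes appear in Louizos et al. (2017), Wang and Blei (2019), Bica et al. (2020), and Suk and Li (2026). D'Amour (2019) and Rissanen and Marttinen (2021) show that a good fit need not give correct effects. Exact identification results for latent Markov models and mixtures of Bayesian networks use rank, injectivity or separation conditions (Kasahara and Shimotsu, 2009; Hu and Shum, 2012; Gordon et al., 2023). We assume none of these, and our conclusion is approximate, improving with $T$.

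**The Variational Gap.** Dai and Wipf (2019) make the gap vanish with nearly deterministic decoders and enough latent dimensions. Reizinger et al. (2022) show that in this limit the gap acts as a regularizer on invertible decoders. The closest work is Shekhovtsov et al. (2022). They show that an exactly tight ELBO forces an exponential-family decoder to be a generalized linear model. They also give an approximate version on finite spaces, for posterior probabilities bounded below. Our bounds allow autoregressive decoders and deficits that grow with $T$, and they compare the fit with the true hidden variable.

**Coding and Anti-Concentration.** A redundancy of $\frac12\log T$ is familiar from lossy compression (Zhang et al., 1997) and channel synthesis (Sriramu and Wagner, 2024). Our extremal example uses standard random coding. Lemma 6 is related in spirit to the anti-concentration theorem of Eldan and Lee (2018), but concerns a different quantity. We also use the pinning argument of Montanari (2008) and Raghavendra and Tan (2012).

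## 3 Problem Definition

A unit has a static hidden variable $U\sim\nu$ and an observed trajectory $D=(O_1,\dots,O_T)$, with $T\ge3$. Each $O_t=(X_t,W_t,Y_t)$ consists of covariates, a binary treatment and an outcome. All spaces are standard Borel. Let $P_u$ be the density of $D$ given $U=u$, and let $P$ be its marginal density.

Write $H_t=(O_{<t},X_t)$. We assume consistency and sequential ignorability *given $U$*. The augmented conditional average treatment effect (ACATE) is then
$$\tau_t(H_t,u)=\mathbb E_{P_u}[Y_t\mid H_t,W_t=1]-\mathbb E_{P_u}[Y_t\mid H_t,W_t=0].$$
We measure the complexity of $U$ by the mutual information $B=I(U;D)<\infty$. It is at most the logarithm of the number of values of $U$, and it is $O(\log T)$ in regular parametric models.

A **Gaussian fit** has three parts:

- a prior $p_0$ on $\mathbb R^d$, which is a mixture of $K$ nondegenerate Gaussians;
- a decoder density $Q_z(D)$, measurable in $z$;
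- an encoder $q(\cdot\mid D)$, which is a nondegenerate Gaussian with arbitrary measurable mean and covariance.

The substitute is a draw $Z\sim q(\cdot\mid D)$. The fitted effect $\hat\tau_t(H_t,z)$ is defined like $\tau_t$, with $Q_z$ in place of $P_u$. Unmarked expectations refer to the resulting joint law $R$ of $(U,D,Z)$. Define
$$L=\log\frac{P(D)\,q(Z\mid D)}{p_0(Z)\,Q_Z(D)},\qquad \Delta=\mathbb E L=\mathbb E\log P(D)-\mathrm{ELBO}\ \ge0 .$$
We call $\Delta$ the *deficit*. Maximizing the population ELBO means minimizing $\Delta$.

Fix a memory $p\ge0$ and a constant $M\ge2$. Lags before time 1 are omitted. We work under one of two assumptions.

**Assumption 1 (Bounded kernels).** Outcomes lie in $[0,1]$. With respect to a product probability measure $\mu=\mu_X\otimes\mathrm{Unif}\{0,1\}\otimes\mu_Y$,
$$P_u(D)=\prod_t k_t(O_t\mid O_{t-p:t-1},u),\qquad Q_z(D)=\prod_t\hat k_t(O_t\mid O_{t-p:t-1},z),$$
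where all the transition densities take values in $[1/M,M]$.

Here $U$ may affect covariates and treatments as well as outcomes. The error is
$$\mathcal E=\frac1T\sum_t\delta_t^2,\qquad \delta_t=\big\|\hat k_t(\cdot\mid\cdot,Z)-k_t(\cdot\mid\cdot,U)\big\|_{L^2(\mu^{\otimes(p+1)})}.$$

**Assumption 2 (Gaussian outcomes).** Under both $P_u$ and $Q_z$, the input $A_t=(X_t,W_t)$ has the same positive density $\gamma_t(\cdot\mid A_{<t},Y_{t-p:t-1})$. Each treatment has probability at least $1/M$ given $H_t$. The outcomes follow, respectively,
$$Y_t=m_t(u,A_{\le t},Y_{t-p:t-1})+\varepsilon_t,\qquad Y_t=f_t(z,A_{\le t},Y_{t-p:t-1})+\sigma\xi_t ,$$
with standard Gaussian innovations and any $\sigma>0$. The functions $f_t$, $m_t$ and $\log\gamma_t$ are continuously differentiable in the lagged outcomes, with partial derivatives bounded by $M$. The true dynamics are stable: $|\partial m_t/\partial y_{t-j}|\le c_j$, where $\sum_jc_j\le1-1/M$.

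This is the outcome model of CDVAE, in units where the true noise variance is 1. The factors $\gamma_t$ cancel in $\Delta$ and need not be known. The error is
$$\mathcal E=\frac1T\sum_t\min\big\{1,(\hat\tau_t(H_t,Z)-\tau_t(H_t,U))^2\big\}.$$

> **Inference Problem.** Does a small deficit force $\mathcal E$ to be small, when nothing restricts how the decoder uses $Z$?

Throughout, $c$ and $C$ are positive constants depending only on $p$ and $M$ unless stated otherwise. We write $\log_+=\max(\log,0)$ and
$$r_T=\frac{K^2d\,(1+B)(\log T)^{19}}{T}.$$

## 4 Validity of the Learned Substitute

### 4.1 When Does a High ELBO Give the Right Treatment Effects?

**Theorem 3 (Oracle Inequality).** *Under Assumption 1, every Gaussian fit satisfies*
$$\mathbb E\log_+\frac{\mathcal E}{r_T}\le2\Delta+C.\tag{1}$$
*If $\Delta\le\log T$, then with probability at least $1-C/\log T$,*
$$\mathcal E\le C\,r_T\max\{1,e^{2L}\}.\tag{2}$$

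A bounded deficit therefore gives $\mathcal E=O_{\mathbb P}(r_T)$. If $K^2d(1+B)\le T^{1-\epsilon}$ for some $\epsilon>0$, a deficit of $o(\log T)$ still gives $\mathcal E\to0$ in probability. All proofs are in Appendix A.

The kernel error controls causal quantities. By a *regime* we mean a rule $g$ that sets $W_t=g_t(X_{t-p:t},Y_{t-p:t-1})$. Fixed treatment sequences are special cases. Let $\mathbb E^g_u$ and $\hat{\mathbb E}^g_z$ denote expectations after the treatment mechanism in $P_u$ and $Q_z$ is replaced by $g$.

**Corollary 4 (Effects of Treatments and Regimes).** *Under Assumption 1, for every value of $(U,Z)$,*
$$\frac1T\sum_t\int(\hat\tau_t-\tau_t)^2\,d\mu^{\otimes(p+1)}\le C\mathcal E,\qquad \sup_g\frac1T\sum_t\big(\hat{\mathbb E}^g_ZY_t-\mathbb E^g_UY_t\big)^2\le C\mathcal E .$$

### 4.2 Gaussian Outcomes and the Near-Deterministic Regime

**Theorem 5 (Oracle Inequality with a Learned Variance).** *Under Assumption 2, every Gaussian fit satisfies (1), and satisfies (2) with the stated probability when $\Delta\le\log T$. Moreover,*
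$$\min\{1,|1-\sigma^2|\}+\mathbb E\,\mathcal E\le Ce^{\Delta}\sqrt{r_T}.\tag{3}$$
*For any prior and encoder with $B+\Delta\le T$, the regression functions along the observed trajectory satisfy*
$$\Big|\frac1T\sum_t\mathbb E(f_t-m_t)^2-(1-\sigma^2)\Big|\le C\sqrt{\frac{B+\Delta}T}.\tag{4}$$

El Bouchattaoui et al. leave open the bias–variance trade-off of the near-deterministic regime. Equation (4) describes it for the outcome regression. Among fits with $B+\Delta=o(T)$, the variance removed from the decoder reappears as squared error. By (3), a high ELBO prevents this removal when $r_T$ is small.

### 4.3 From the ELBO to Local Agreement

**Step 1: Anti-Concentration of the Likelihood.** The main tool concerns arbitrary mixtures of product measures.

**Lemma 6 (Thin Shells Carry Little Mass).** *Let $\mathbb P=\bigotimes_tP_t$ have at most $T$ factors, and let $\alpha$ be a measure of mass at most 1. For each $z$, let $\ell_z(x)=\sum_t\ell_{z,t}(x_t)$, where each $e^{\ell_{z,t}}$ is a probability density with respect to $P_t$ and $|\ell_{z,t}|\le C_0$. Put $v_z=\sum_t\mathrm{Var}_{P_t}\ell_{z,t}$. For any measurable real offsets $b_z$, define*
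$$\mathcal M(x)=\sup_{a\in\mathbb R}\int\sqrt{v_z}\,e^{\ell_z(x)}\,\mathbf 1\{a\le\ell_z(x)+b_z<a+1\}\,\alpha(dz).$$
*Then $\mathbb P(\mathcal M>y)\le C(\log T)^3/y+C/T$ for all $y>0$, where $C$ depends only on $C_0$.*

> **Intuition.** For a fixed level $a$, one expects a unit window to hold a fraction of order $1/\sqrt{v_z}$ of the mass. The difficulty is that the encoder chooses the level after seeing the data. The functions $e^{(1+i\theta)\ell_z}$ are approximate eigenfunctions of coordinate resampling, with nearly imaginary eigenvalues. Resampling is reversible, so its spectrum is real. Every mixture of these functions must therefore cancel, which controls all levels at once.

**Step 2: Reduction to Product Measures.** Let $\mathcal T$ be a residue class of times modulo $p+1$. A *freezing* splits $D$, together with independent auxiliary randomness, into a statistic $F_0$ and free variables $(S_t)_{t\in\mathcal T}$. Given $F_0$, the free variables must be independent under every $P_u$ and every $Q_z$.

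Denote their conditional laws by $P_t$ and $Q_t$. Put $\ell_t=\log(dQ_t/dP_t)$ and $v_t=\mathrm{Var}_{P_t}\ell_t$. Call $(u,z,F_0)$ *regular* if all $|\ell_t|\le C_0$, where $C_0$ is a fixed constant depending on $p$ and $M$. Let $v_{\mathcal T}=\sum_{t\in\mathcal T}v_t$ in the regular case, and $v_{\mathcal T}=0$ otherwise.

**Proposition 7 (Local Agreement).** *Consider any freezing and any Gaussian fit with $\Delta\le\log T$ and $K\le T$. With probability at least $1-C/\log T$,*
$$v_{\mathcal T}\le CK^2d(1+B)(\log T)^{17}\max\{1,e^{2L}\}.$$

**Step 3: Recovering the Causal Factorization.** Proposition 7 compares laws conditioned on both the past and the future. Treatment effects involve laws conditioned on the past alone. We pass from the former to the latter by mixing under Assumption 1, and by integration by parts under Assumption 2.

## 5 Examples

**Attainable Deficits.** The next result shows that the bounds apply to ELBO maximizers in regular models.

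**Proposition 8 (Regular Models).** *Under either assumption, let $\nu$ be a fixed mixture of $K$ nondegenerate Gaussians on $\mathbb R^d$. Suppose that $\mathrm{KL}(P_u\|P_{u'})\le MT|u-u'|^2$, and that some estimator satisfies $\mathbb E|\hat U(D)-U|^2\le M/T$. Then $B\le\frac d2\log T+O(1)$, and some Gaussian fit with an isotropic encoder has $\Delta=O(1)$. The constants depend on $\nu$, $d$ and $M$.*

In these models, every admissible fit with the same $K$ and $d$ whose ELBO is within $O(1)$ of the supremum has $\mathcal E=O_{\mathbb P}((\log T)^{20}/T)$. This is the parametric rate up to logarithms.

**Ablation of the Hypotheses.** In the following examples, $U$ is constant and the treatment has no effect. The latent variable is scalar, with a standard Gaussian prior.

**Proposition 9 (Sharpness and Necessity).**

*(a) Let $T$ be large and $T^{-1/2}\le r\le\frac12$, with $T(1+r)/2$ an integer. There is a Gaussian fit satisfying Assumption 1 with $\mathcal E=r^2$, $|\hat\tau_t|=r$ for all $t$, and*
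$$2\Delta\le\log(T\mathcal E)+3\log\log T+C.$$
*Hence the factor 2 in (1) cannot be lowered.*

*(b) If the encoder is unrestricted, there is a fit satisfying Assumption 1 with $p=0$, $\Delta=0$ and $|\hat\tau_t|=\frac12$ for all $t$. Its substitute is independent of the treatments.*

*(c) Remove the memory and derivative restrictions on $f_t$ from Assumption 2. Then for every $\sigma\in(0,1)$ there is a Gaussian fit with $\Delta=0$ and $\hat\tau_t\sim N(0,4(1-\sigma^2))$ for all $t$.*

## 6 Discussion

**On the Role of the Encoder.** The same class of decoders gives valid substitutes under the Gaussian ELBO and can give invalid ones under exact maximum likelihood. A more flexible encoder can therefore harm causal estimation. The proof uses Gaussianity of the encoder only through $\mathrm{Var}(\log q(Z\mid D)\mid D)\le d$. This inequality holds for every log-concave density (Fradelizi et al., 2016), so the theorems cover log-concave encoders too.

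**Connection to the Deconfounder Theory.** That theory assumes that the data determine the substitute (Wang and Blei, 2019). Our results apply to the random draw $Z$ itself. Two independent draws give nearly the same effects, because both are close to the effects under $U$.

**On the Limits of the Results.** The bounds concern the unweighted population ELBO. They do not cover optimization error, finite training samples, or the propensity-weighted objective of CDVAE. They control averages over time. They do not apply to the encoder mean, since a measurable decoder can be changed at a single point. Assumption 2 excludes hidden confounding. Finally, the constants can grow exponentially in $p$, and we do not claim that the logarithmic power or the product $K^2d(1+B)$ is optimal.

**Conclusion.** In the two finite-memory settings studied here, a high ELBO with a Gaussian encoder guarantees accurate unit-level effects when $r_T$ is small. No smoothness or invertibility in the latent variable is needed. Natural next questions are whether finite memory can be relaxed to fading memory, and whether $d(1+B)$ can be improved to $d+B$.

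## A Proofs

### A.1 Preliminaries

Put $\lambda=\log T$. An event is *likely* if its $R$-probability is at least $1-C/\lambda$. We may take $T$ large by increasing $C$.

Let $Q$ be the law $\nu(du)\,p_0(z)\,Q_z(D)$, under which $U$ is independent of $(Z,D)$. Then $\mathrm{KL}(R\|Q)=B+\Delta$, and the divergence between the $(Z,D)$ marginals is $\Delta$. We use the Donsker–Varadhan inequality
$$\mathbb E_R\varphi\le\mathrm{KL}+\log\mathbb E_Qe^{\varphi}\tag{5}$$
with whichever divergence applies. It has two standard consequences:
$$R(E)\le\frac{\mathrm{KL}+\log2}{\log(1/Q(E))},\qquad \mathbb E_Qe^\varphi\le1\ \Rightarrow\ \mathbb E_R\varphi_+\le\mathrm{KL}+\log2 .\tag{6}$$
Since $\mathbb Ee^{-L}\le1$, we have $\mathbb EL_-\le1$ and $\mathbb EL_+\le\Delta+1$.

In both settings $\mathcal E\le M^2$. Hence (1) and (3) are trivial if $\Delta>\lambda$, and (1)–(3) are trivial if $r_T\ge1$. When proving them, we assume $\Delta\le\lambda$ and $r_T<1$. In particular, $K\le T$ and $B+\Delta\le T$.

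Statement (2) implies (1). On the event in (2), $\log_+(\mathcal E/r_T)\le2L_++C$. Off that event, it is at most $\lambda+C$.

### A.2 Proof of Lemma 6

The indices with $v_z<1$ contribute a function of mean at most 1, so assume $1\le v_z\le CT$. Put $\tilde\alpha(dz)=\sqrt{v_z}\,\alpha(dz)$ and $k=\lceil10\lambda\rceil$. For $0\le\theta\le1/k$, let $\beta=1+i\theta$ and
$$\Psi_\theta=\int e^{i\theta b_z}e^{\beta\ell_z}\,\tilde\alpha(dz),\qquad\Omega=\{\Psi_0\le T^2\}.$$
Since $\mathbb E\Psi_0\le C\sqrt T$, we have $\mathbb P(\Omega^c)\le C/T$. We will show that
$$\mathbb E\,|\Psi_\theta|\mathbf 1_\Omega\le Ck/\theta\qquad(0<\theta\le1/k).\tag{7}$$

**Approximate eigenfunctions.** Let $\mathcal L=\sum_t(\mathsf E_t-\mathrm{Id})$, where $\mathsf E_t$ averages coordinate $t$ under $P_t$. The operators $e^{s\mathcal L}$ are reversible Markov operators with $L^2$ spectrum in $[0,1]$. We have
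$$\mathcal Le^{\beta\ell_z}=e^{\beta\ell_z}\sum_tD_t,\qquad D_t=e^{-\beta\ell_{z,t}}\,\mathbb E_{P_t}e^{\beta\ell_{z,t}}-1 .$$
Under the probability measure $e^{\ell_z}\mathbb P$, the $D_t$ are independent, and their variances sum to at most $Cv_z$.

The mean of $D_t$ is $\mathbb Ee^{i\theta(G-G')}-1$. Here $G$ and $G'$ are independent, with the laws of $\ell_{z,t}$ under $e^{\ell_{z,t}}P_t$ and $P_t$ respectively. Because $\ell_{z,t}$ is bounded, $\mathbb E(G-G')=\mathrm{Cov}_{P_t}(e^{\ell_{z,t}},\ell_{z,t})$ is comparable to $\mathrm{Var}_{P_t}\ell_{z,t}$. Also $\mathbb E(G-G')^2\le C\,\mathrm{Var}_{P_t}\ell_{z,t}$. Thus the mean $\zeta_z$ of $\sum_tD_t$ satisfies
$$\mathrm{Re}\,\zeta_z\le0,\qquad\zeta_z=i\theta j_z+O(\theta^2v_z),\qquad cv_z\le j_z\le Cv_z .$$
The variance bound gives $\|(\mathcal L-\zeta_z)e^{\beta\ell_z}\|_1\le C\sqrt{v_z}$. By Duhamel's formula and $L^1$ contractivity,
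$$\big\|(e^{s\mathcal L}-e^{s\zeta_z})e^{\beta\ell_z}\big\|_1\le Cs\sqrt{v_z}.\tag{8}$$
This also holds for $\theta=0$, where $\zeta_z=0$.

**A polynomial filter.** Fix $\theta>0$. Partition the indices into $O(k\lambda)$ classes of the form $\mathcal C=\{j\le j_z<(1+1/k)j\}$. For one class, put
$$s=\frac{\pi}{2\theta j},\qquad\mathsf N=e^{s\mathcal L},\qquad\Pi(x)=\Big(\frac{1-ix}2\Big)^k .$$
The absolute values of the coefficients of $\Pi$ sum to 1, and $|\Pi|\le2^{-k/2}\le T^{-3}$ on $[0,1]$. For $z\in\mathcal C$ we have $e^{s\zeta_z}=i+O(1/k)$, so $|\Pi(e^{s\zeta_z})|\ge c$.

Let $\Psi$ be the contribution of $\mathcal C$ to $\Psi_\theta$. Let $\Psi'$ be the same integral with its integrand divided by $\Pi(e^{s\zeta_z})$. Put $\rho=\int_{\mathcal C}e^{\ell_z}d\tilde\alpha$, so that $|\Psi'|\le C\rho$. Since $sv_z\le C/\theta$ on $\mathcal C$, (8) gives
$$\|\Pi(\mathsf N)\Psi'-\Psi\|_1\le\epsilon,\qquad\max_{l\le k}\|\mathsf N^l\rho-\rho\|_1\le\epsilon,\qquad\epsilon=Ck\,\alpha(\mathcal C)/\theta .$$

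**Truncation.** Split $\Psi'$ according to whether $\rho\le2T^2$. The first part has $L^2$ norm at most $CT^2$. By the spectral theorem, its image under $\Pi(\mathsf N)$ has norm at most $C/T$.

For the second part, draw $x\sim\mathbb P$ and $x'\sim\mathsf N^l(x,\cdot)$. The pair $a=\rho(x)$, $a'=\rho(x')$ is exchangeable. Therefore
$$\mathbb E\,a'\mathbf 1\{a\le T^2,\ a'>2T^2\}\le2\,\mathbb E(a'-a)\mathbf 1\{a\le T^2<a'\}=2\,\mathbb E(a'-a)\mathbf 1\{a\le T^2\}\le2\epsilon .$$
On $\Omega$ we have $\rho\le T^2$. So the image of the second part under $\Pi(\mathsf N)$ has $L^1(\Omega)$ norm at most $C\epsilon$. Hence $\mathbb E|\Psi|\mathbf 1_\Omega\le C\epsilon+C/T$, and summing over the classes proves (7).

**Conclusion.** The Fejér kernel $y\mapsto k\int_{-1/k}^{1/k}(1-k|\theta|)e^{i\theta y}d\theta$ is nonnegative, and it is at least $\frac12$ on $[-1,1]$. It follows that $\mathcal M\le4k\int_0^{1/k}|\Psi_\theta|\,d\theta$. Thus
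$$\mathbb E\,\mathcal M\mathbf 1_\Omega\le Ck\int_0^{1/k}\min\{\sqrt T,k/\theta\}\,d\theta\le C\lambda^3 .$$
Markov's inequality finishes the proof. ∎

### A.3 Proof of Proposition 7

**The substitute lies in a few shells.** By the definition of $L$,
$$\log\frac{Q_Z(D)}{P_U(D)}=\log\frac{P(D)}{P_U(D)}+\log q(Z\mid D)-\log p_0(Z)-L .\tag{9}$$
It is likely that $|L|\le\lambda^2$. Given $D$, the variance of $\log q(Z\mid D)$ is $d/2$. So this term is likely within $\sqrt d\,\lambda$ of a function of $D$.

Write $p_0=\sum_jw_j\phi_j$, with Gaussian densities $\phi_j$. Let $j(z)$ maximize $w_j\phi_j(z)$, and let $\chi(z)$ be the squared Mahalanobis distance from $z$ to that component's mean. Then $\log p_0(z)+\chi(z)/2$ is within $\log K$ of a constant determined by $j(z)$. Since $p_0(z)\le Kw_{j(z)}\phi_{j(z)}(z)$, the chi-square tail bound gives
$$Q\big(|\chi(Z)-d|>\sqrt d\,\lambda^2\big)\le2Ke^{-c\lambda^2}.$$
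By (6), the complement of this event is likely.

Consequently it is likely that (9) lies in a union of $n\le CK\sqrt d\,\lambda^2$ unit intervals determined by $(U,D)$. Call this event $E$.

**Pinning.** Form $J\subset\mathcal T$ by keeping each time independently with probability $\kappa=1/((1+B)\lambda)$. Let $F=(F_0,J,S_{\mathcal T\setminus J})$.

The free variables are independent given $(U,F_0)$. Conditioning on more of them can therefore only reduce the information that one of them carries about $U$. For fixed $J$, the chain rule gives
$$I(U;S_J\mid F_0,S_{\mathcal T\setminus J})\le\sum_{t\in J}I\big(U;S_t\mid F_0,S_{\mathcal T\cap[1,t)}\big).$$
The sum over all $t\in\mathcal T$ is at most $B$. Hence
$$\iota=\log\frac{P_U(S_J\mid F)}{P(S_J\mid F)}$$
has mean at most $\kappa B\le1/\lambda$. The nonnegative variable $\iota-1+e^{-\iota}$ also has mean at most $1/\lambda$, so $\iota\le1$ is likely.

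Let $p_F$ be the density of $Z$ given $F$ under $Q$, and put $\ell_J=\sum_{t\in J}\ell_t(S_t)$. By Bayes' formula,
$$L_J:=\log\frac{q(Z\mid D)}{p_F(Z)\,e^{\ell_J}}=L+\log\frac{Q(F)}{P(F)}+\iota .$$
The ratio $Q(F)/P(F)$ has mean at most 1. So it is likely that $e^{L_J}\le e\lambda\,e^L$.

**Applying Lemma 6.** Condition on $(U,F)$. Then $S_J$ has law $\bigotimes_{t\in J}P_t$. Let $\alpha$ be $p_F$ restricted to regular $z$, and let $b_z=\log(Q_z(F)/P_U(F))$. With this choice, $\ell_J+b_Z$ is the left side of (9). Lemma 6 shows that $\mathcal M\le\lambda^4$ is likely.

Let $v_J=\sum_{t\in J}v_t$ in the regular case, and $v_J=0$ otherwise. Integrating over $Z\sim q(\cdot\mid D)$ with everything else fixed gives
$$\int\sqrt{v_J}\,e^{-L_J}\mathbf 1_E\;q(z\mid D)\,dz\le n\mathcal M .$$
By Markov's inequality, it is likely that $\sqrt{v_J}\le n\lambda^5e^{L_J}$. Therefore
$$v_J\le CK^2d\,\lambda^{16}e^{2L}.$$

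Finally, given everything except $J$, the variable $v_J$ has mean $\kappa v_{\mathcal T}$ and variance at most $C\kappa v_{\mathcal T}$. By Chebyshev's inequality, $\kappa v_{\mathcal T}\le2v_J+C\lambda$ is likely. Dividing by $\kappa$ proves the claim. ∎

### A.4 Bounded Kernels

Fix $u$ and $z$. Let $\pi_s$ and $\hat\pi_s$ be the densities of $O_{s-p:s}$ under $P_u$ and $Q_z$. Norms in this subsection refer to products of $\mu$.

**Lemma 10.** $\sum_s\|\hat\pi_s-\pi_s\|_2^2\le C\sum_t\delta_t^2$.

*Proof.* Let $P^{(t)}$ use the kernels $\hat k$ up to time $t$ and the kernels $k$ afterwards. Consider the marginal of $P^{(t)}-P^{(t-1)}$ on the window ending at $s$. It vanishes if $s<t$. If $t\le s\le t+p$, its $L^2$ norm is at most $C\delta_t$, by boundedness of the kernels and Jensen's inequality.

For $s>t+p$, consider the signed law of the last $p$ observations at time $t$. It has mass zero and total variation at most $C\delta_t$. The $p$-step kernel dominates $M^{-p}\mu^{\otimes p}$, so this total variation decays geometrically. The density on the window is bounded by $M^{p+1}$ times the total variation at time $s-p-1$.

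Summing over $t$ gives $\|\hat\pi_s-\pi_s\|_2\le C\sum_{t\le s}e^{-c(s-t)}\delta_t$. Young's convolution inequality concludes. ∎

**Proof of Theorem 3.** For each residue class $\mathcal T$, freeze the observations outside $\mathcal T$ and take $S_t=O_t$. Each kernel involves at most one free variable, so this is a freezing. Each free variable enters at most $p+1$ kernels. Hence the conditional densities are bounded above and below, and every $(u,z,F_0)$ is regular. Applying Proposition 7 to the $p+1$ classes, it is likely that
$$\sum_{t=1}^Tv_t\le CTr_Te^{2L_+}.\tag{10}$$

Put $\mathcal V(u,z)=\sum_t\int v_t\,d\mu^{\otimes T}$. Each $v_t$ is bounded by $C$ and depends only on the window $O_{t-p:t+p}$. Given the earlier observations, this window has density at least $M^{-2p-1}$ under $Q_z$. So the conditional mean of $e^{-v_t}$ is at most $\exp(-c\int v_t\,d\mu^{\otimes T})$.

Apply this successively along the residue class modulo $2p+1$ that contributes most to $\mathcal V$. We obtain $\mathbb E_Q\exp(c\mathcal V-\sum_tv_t)\le1$. By (6), it is likely that
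$$c\mathcal V\le\sum_tv_t+\lambda(B+\lambda+1).\tag{11}$$

It remains to compare $\mathcal V$ with $\sum_t\delta_t^2$. Let $\ell=\log(Q_z/P_u)$ and
$$\varphi_s=\mathbb E_\mu[\ell\mid O_{\le s}]-\mathbb E_\mu[\ell\mid O_{<s}].$$
By finite memory, $\varphi_s$ depends only on $O_{s-p:s}$. By Jensen's inequality, $\|\varphi_s\|_2^2$ is at most the average $\mu$-variance of $\ell$ in coordinate $s$. This is at most $C\int v_s\,d\mu^{\otimes T}$. The chain rule and the bounds on the kernels give $\mathrm{KL}(Q_z\|P_u)\ge c\sum_t\delta_t^2$. By Lemma 10,
$$c\sum_t\delta_t^2\le\mathbb E_{Q_z}\ell-\mathbb E_{P_u}\ell=\sum_s\langle\varphi_s,\hat\pi_s-\pi_s\rangle\le C\sqrt{\mathcal V}\Big(\sum_t\delta_t^2\Big)^{1/2}.$$
Thus $T\mathcal E\le C\mathcal V$. Together with (10) and (11), this proves (2). ∎

**Proof of Corollary 4.** Consider the conditional density of $X_t$ given the past, and that of $Y_t$ given $(H_t,W_t)$. They are marginals of the kernel, or ratios of marginals with denominators at least $1/M$. Their true and fitted versions therefore differ by at most $C\delta_t$ in $L^2$. This gives the first claim.

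Under a regime $g$, the process $(X_t,Y_t)$ is Markov of order $2p$, with kernels in $[M^{-3},M^3]$. Summing over the $2^{p+1}$ treatment patterns in a window shows that its true and fitted kernels differ by at most $C\delta_t$ in $L^2$. Apply Lemma 10 to this process. ∎

### A.5 Gaussian Outcomes

Regard $\varepsilon_t=Y_t-m_t$ and $\xi_t=(Y_t-f_t)/\sigma$ as functions of $(U,Z,D)$. Put
$$e_t=f_t-m_t,\qquad\eta=1-\sigma^2,\qquad\Theta^2=\sigma^2|e|^2+\eta^2T .$$
Then $\varepsilon=e+\sigma\xi$. Under $R$, the vector $\varepsilon$ is standard Gaussian. Under $Q$, each $\xi_t$ is standard Gaussian given $(U,Z,A_{\le t},Y_{<t})$. We call functions of these variables *predictable*.

**Proof of (4).** Since $e$ is predictable, $\mathbb E_Q\exp(-|\varepsilon|^2/2)\le(1+\sigma^2)^{-T/2}$. By (5),
$$\log(1+\sigma^2)\le1+2(B+\Delta)/T\le3,$$
so $\sigma\le C$. Apply (5) to $\pm\theta(|\xi|^2-T)$ and to $\pm\theta\,\xi\cdot e-\theta^2|e|^2/2$, and optimize over $\theta$. This gives
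$$\big|\mathbb E|\xi|^2-T\big|\le C\sqrt{T(B+\Delta)},\qquad|\mathbb E\,\xi\cdot e|\le\sqrt{2(B+\Delta)\,\mathbb E|e|^2}.$$
The first bound implies $\mathbb E|e|^2\le CT$. Taking expectations in $|e|^2=|\varepsilon|^2-\sigma^2|\xi|^2-2\sigma\,\xi\cdot e$ proves (4). ∎

We now return to the reductions of A.1. The next lemma is the method of mixtures (de la Peña et al., 2004), followed by a change of measure.

**Lemma 11.** *Suppose that $\mathbb E_Q\exp(\theta\mathcal S-\theta^2\mathcal W/2)\le1$ for all real $\theta$, where $\mathcal W\ge0$ and $\mathbb E_R\mathcal W\le T^2$. Then it is likely that $|\mathcal S|\le b\sqrt{1+\mathcal W}$, where $b=\lambda\sqrt{1+B}$.*

*Proof.* Averaging over a standard Gaussian $\theta$ gives
$$\mathbb E_Q\Big[(1+\mathcal W)^{-1/2}\exp\frac{\mathcal S^2}{2(1+\mathcal W)}\Big]\le1.$$
By (5) and Jensen's inequality, $\mathbb E_R[\mathcal S^2/(1+\mathcal W)]\le C(B+\lambda)$. Apply Markov's inequality. ∎

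**Proof of (2) in Theorem 5.** We first bound $\Theta$, and then pass to the unobserved treatment arm.

*Step 1: A test vector.* Hold the inputs fixed and differentiate in the outcomes. The matrices $G_m=\mathrm{Id}-\nabla m$ and $G_f=\mathrm{Id}-\nabla f$ are unit lower triangular, with predictable rows. They satisfy $\|G_m^{-1}\|\le M$ and $\|G_f\|\le C$. Define
$$\Gamma=\sigma\nabla\log\frac{Q_Z}{P_U}=\sigma G_m^\top\varepsilon-G_f^\top\xi,\qquad g=\sigma\varepsilon-\xi=\sigma e-\eta\xi,\qquad V=G_m^{-1}g .$$
With $\Lambda=G_fG_m^{-1}-\mathrm{Id}$, we have
$$\Gamma\cdot V=|g|^2-\xi\cdot\Lambda g .$$
The matrix $\Lambda$ is strictly lower triangular, so $\Lambda g$ is predictable. Lemma 11 applies to $\xi\cdot e$ and $\xi\cdot\Lambda g$, with $\mathcal W=|e|^2$ and $\mathcal W=|\Lambda g|^2$. By (6), $T/2\le|\xi|^2\le2T$ is likely. Hence it is likely that
$$|V|\le C\Theta,\qquad\Gamma\cdot V\ge\Theta^2/2-Cb(1+\Theta).\tag{12}$$

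*Step 2: A freezing.* For each $t$, partition $\mathbb R$ into cells of length $h=\sigma/\lambda$, with an independent uniform offset. Let $\omega_t\in[0,1)$ be the relative position of $Y_t$ in its cell. The $\omega_t$ are independent and uniform given $(U,Z,D)$.

For a residue class $\mathcal T$, let $F_0$ consist of all inputs, all offsets, the outcomes outside $\mathcal T$, and the cells containing the outcomes in $\mathcal T$. Take $S_t=Y_t$. Each factor of $P_u$ or $Q_z$ involves at most one free variable, so this is a freezing.

Let $E_{\mathcal T}$ be the event that all $|\xi_s|$ and $|\varepsilon_s|$ stay below $2\lambda$ as the free variables range over their cells. It is determined by $(U,Z,F_0)$. Applying (5) to $\max_s\xi_s^2/4$ gives $\mathbb E\max_s\xi_s^2\le C\lambda$, and the same bound holds for $\varepsilon$. Moving within the cells changes each residual by $O(1/\lambda)$. So $E_{\mathcal T}$ is likely.

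On $E_{\mathcal T}$, throughout the cells and for each $t\in\mathcal T$,
$$|\partial_t\log P_U|+|\partial_t\log Q_Z|\le C/h,\qquad|\Gamma_t|\le C\lambda .$$
In particular, $(U,Z,F_0)$ is regular.

*Step 3: Integration by parts.* Let $\psi(\omega)=6\omega(1-\omega)$, which has mean 1 and vanishes at both endpoints. Put $N_t=\psi(\omega_t)\Gamma_tV_t$. Chebyshev's inequality over the $\omega_t$ shows that it is likely that
$$\Big|\Gamma\cdot V-\sum_tN_t\Big|\le C\lambda^{3/2}\Theta .\tag{13}$$

Work under $Q$, given $(U,Z,F_0)$ and on $E_{\mathcal T}$. Reveal the free variables in time order. The function $V_t$ does not depend on later outcomes, and it is affine in $Y_t$ with slope $-\eta/\sigma$. The only free variable in $\Gamma_t$ is $Y_t$.

Let $\bar V_t$ be $|\eta|$ plus the supremum of $|V_t|$ as $Y_t$ ranges over its cell. It is known before $Y_t$ is revealed, and $\bar V_t\le|V_t|+2|\eta|$. Writing $q_t$ for the density of $Q_t$, the conditional mean of $N_t$ is
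$$\sigma\int\ell_t'\,\psi V_tq_t\,dy=-\sigma\int(\ell_t-\mathbb E_{P_t}\ell_t)\,(\psi V_tq_t)'\,dy .$$
Since $|(\psi V_tq_t)'|\le C\bar V_tq_t/h$, this mean has absolute value at most $C\lambda\bar V_t\sqrt{v_t}$.

The centered increments are bounded by $C\lambda\bar V_t$. Set them to zero off $E_{\mathcal T}$. By Hoeffding's lemma, Lemma 11 applies to their sum with $\mathcal W=C\lambda^2\sum_t\bar V_t^2$. On the event (12), $\sum_t\bar V_t^2\le C\Theta^2$. So it is likely that
$$\sum_{t\in\mathcal T}N_t\le C\lambda\Theta\sqrt{v_{\mathcal T}}+Cb(1+\lambda\Theta).$$
Sum over the residue classes, and combine with (12), (13) and Proposition 7. It is likely that
$$\Theta^2\le C\lambda^2\sum_{\mathcal T}v_{\mathcal T}+C\lambda^2b^2\le CTr_Te^{2L_+}.\tag{14}$$

*Step 4: The unobserved arm.* Let $d_t(w)=\min\{1,(f_t-m_t)^2\}$, evaluated with the current treatment set to $w$. Then $T\mathcal E\le2\sum_{t,w}d_t(w)$. By overlap,
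$$\mathbb E_Q\big[e^{-d_t(W_t)}\mid U,Z,H_t\big]\le\exp\Big(-\frac1{2M}\sum_wd_t(w)\Big).$$
So $\varphi=\frac1{2M}\sum_{t,w}d_t(w)-\sum_td_t(W_t)$ satisfies $\mathbb E_Qe^\varphi\le1$. Using (6),
$$T\mathcal E\le4M\Big(\sum_td_t(W_t)+\varphi_+\Big),\qquad\mathbb E\varphi_+\le B+\Delta+1 .\tag{15}$$
We also have $\sum_td_t(W_t)\le\min\{T,|e|^2\}\le4\Theta^2$. Indeed, $|e|^2\le2\Theta^2$ if $\sigma^2\ge\frac12$, and $T\le4\Theta^2$ otherwise. Now (14), (15) and Markov's inequality give (2). ∎

**Proof of (3).** The number $\eta$ is deterministic and bounded, and $\eta^2T\le\Theta^2$. The argument that derived (1) from (2), applied to (14), gives $\log_+(\eta^2/r_T)\le2\Delta+C$. Thus $|\eta|\le Ce^\Delta\sqrt{r_T}$. By (4), $\mathbb E|e|^2/T$ obeys the same bound. Taking expectations in (15) completes the proof. ∎

### A.6 The Examples

**Proof of Proposition 8.** Use the true decoder and the prior $\nu$. Generate $U'$ from the posterior of $U$ given $D$, using an independent seed, and take the encoder $N(U',\mathrm{Id}/T)$. The pair $(U',D)$ has the law of $(U,D)$. Averaged over the seed,
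$$B+\Delta=\mathbb E\,\mathrm{KL}(P_{U'}\|P_Z)-\mathbb E\log\nu(Z)+\frac d2\log\frac T{2\pi e}\le\frac d2\log T+O(1).$$
Some fixed seed attains this bound. The Gaussian maximum-entropy inequality, applied to $U-\hat U$, gives $B\ge\frac d2\log T-O(1)$. Since $\Delta\ge0$, both claims follow. ∎

**Proof of Proposition 9.** In (a) and (b), let all $W_t$ and $Y_t$ be independent fair bits, with both potential outcomes equal to $Y_t$. Put $s_t=(2W_t-1)(2Y_t-1)$. For a map $c:\mathbb R\to\{\pm1\}^T$, take
$$\hat k_t=1+r\,c_t(z)\,s_t .$$
Assumption 1 holds with $p=0$ and $M=2$. Moreover $\mathcal E=r^2$ and $\hat\tau_t=r\,c_t(z)$.

(a) Let $j=T(1+r)/2$, and let $\kappa$ be the relative entropy of $\mathrm{Bernoulli}((1+r)/2)$ with respect to $\mathrm{Bernoulli}(1/2)$. By Stirling's formula, a $\mathrm{Binomial}(T,\frac12)$ variable equals $j$ with probability at least $ce^{-T\kappa}/\sqrt T$. For the next $\lfloor1/r\rfloor$ values, the ratio of successive probabilities is at least $e^{-Cr}$. Its upper tail from $j$ is therefore at least $ce^{-T\kappa}/(r\sqrt T)$.

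Draw $n=\lceil Cr\sqrt T\lambda e^{T\kappa}\rceil$ uniform codewords. For some realization, all but a fraction $1/T$ of the sign vectors agree with some codeword in at least $j$ places. Divide $[0,1]$ into $n$ equal intervals, and let $c(z)$ be the corresponding codeword on each interval. Define it arbitrarily elsewhere.

Center the encoder at the midpoint of the interval of the best codeword, with standard deviation $1/(4n\sqrt\lambda)$. Then $\mathrm{KL}(q\|p_0)\le\log n+\frac12\log\lambda+C$. With probability $1-O(1/T)$ we have $\log Q_Z(D)\ge T\kappa$, and always $\log Q_Z(D)\ge-T\log2$. Since $P\equiv1$,
$$\Delta\le\log n+\tfrac12\log\lambda-T\kappa+C\le\log(r\sqrt T)+\tfrac32\log\lambda+C .$$

(b) Take $r=\frac12$. Let $c_t(z)$ be the sign given by the $t$-th binary digit of $\Phi(z)$, where $\Phi$ is the standard Gaussian distribution function. These signs are independent and fair under the prior, so the model's marginal law is exactly $P$. With the exact posterior as encoder, $\Delta=0$. The treatments are independent fair bits given every $z$.

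(c) We use the feedback scheme of Schalkwijk and Kailath (1966). Let $m_t=0$, let the treatments be independent fair bits, and put $s_t=2W_t-1$ and $\eta=1-\sigma^2$. Define
$$Z_1=Z,\qquad f_t=s_t\sqrt\eta\,Z_t,\qquad Z_{t+1}=(Z_t-\sqrt\eta\,s_tY_t)/\sigma .$$
Suppose that $Z_t$ is standard Gaussian given the past under the model. Then $Y_t$ is standard Gaussian given the past and $W_t$. Gaussian conditioning shows that $Z_{t+1}$ is standard Gaussian given the enlarged past.

By induction, the model's marginal law is $P$. Since $Z$ is affine in $Z_{T+1}$ given $D$, its posterior is Gaussian. Taking this posterior as the encoder gives $\Delta=0$, and $\hat\tau_t=2\sqrt\eta\,Z_t$. ∎
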